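\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem*{hypothesis}{Standing assumption}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vf}{\varphi}
\newcommand{\minev}{\lambda_{*}}
\newcommand{\svbset}{\mathfrak{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf On the loss in testing an indefinite Riccati equation path by path}
\author{Claude}
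\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider indefinite Riccati equations of stochastic control with one Wiener process and an invertible control coefficient in the noise.
Suppose that the cost weights are adapted and that their sample paths give solvable deterministic equations, with a uniform margin.
We prove that the stochastic Riccati equation is then solvable in dimension one, and that this implication fails for every system of dimension $d\ge2$.
When only the control weight $R\le0$ is random, the state weight is nonnegative and the terminal weight is positive, we estimate the worst-case factor by which $R$ must be divided to restore solvability.
For $d\ge2$ it is $1+\min\{\beta,\sqrt{d\beta}\}$ up to absolute constants, where $\beta$ bounds the integrated squared feedback gain at $R=0$.
Its supremum over $d$ is exactly the root $\kappa>1$ of $\kappa-1-\ln\kappa=\beta$.
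On a class of systems where this supremum is approached, Du's linear benchmarks are optimal within a factor $\me$.
\bigskip

\noindent {\bf Key words.} indefinite Riccati equation, random weights, solvable set, benchmark, lower bound
\bigskip

\noindent {\bf MSC 2020 Subject Classification.} 49N10, 60H10, 93E20
\end{abstract}

\section{Introduction}

We compare two equations for a symmetric $d\times d$ matrix $P$ on an interval $[0,T]$.
The first is the Riccati differential equation
\begin{equation}\label{ode}
\dot P+A^\top P+PA+C^\top PC+Q=(PB+C^\top P)(R+P)^{-1}(PB+C^\top P)^\top .
\end{equation}
The second is its counterpart for random data, the stochastic Riccati equation
\begin{equation}\label{sre}
\begin{aligned}
\md P={}&\Lambda\,\md w_t-\bigl(A^\top P+PA+C^\top PC+C^\top\Lambda+\Lambda C+Q\bigr)\md t\\
&+(PB+C^\top P+\Lambda)(R+P)^{-1}(PB+C^\top P+\Lambda)^\top\md t ,
\end{aligned}
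\end{equation}
where $w$ is a one-dimensional Wiener process.
Both include the conditions $P(T)=G$ and $R+P\ge\delta I$ for some constant $\delta>0$.
A solution of \eqref{sre} is an adapted pair with $P$ bounded and $\Lambda$ square integrable.

\begin{hypothesis}
The filtration is the augmented one generated by $w$.
The data $A,B,C,R,Q,G$ are bounded and take values in $\R^{d\times d}$.
The weights $R,Q,G$ are symmetric, and $R$ is continuous in $t$.
All processes are predictable, and $G$ is $\mathcal F_T$-measurable.
\end{hypothesis}

The equations belong to the linear-quadratic (LQ) problem with state and cost
\begin{subequations}\label{lq}
\begin{gather}
\md x=(Ax+Bu)\,\md t+(Cx+u)\,\md w_t,\\
J(u)=\E\biggl\{\int_0^T\bigl[\ip{Ru}{u}+\ip{Qx}{x}\bigr]\md t+\ip{Gx(T)}{x(T)}\biggr\}.
\end{gather}
\end{subequations}
Controls are predictable and square integrable, and we always take $x(0)=0$.
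A noise term $Cx+Du$, with $D$ deterministic, continuous and invertible, reduces to this form when $Du$ is taken as the control.

Chen-Li-Zhou~\cite{CLZ} discovered that \eqref{ode} can be solvable with a negative $R$.
Special cases were then treated in \cite{CZ} for \eqref{ode} and in \cite{HZ,QZ} for \eqref{sre}.
Du~\cite{Du13} fixed deterministic $(A,B,C)$ and introduced the \emph{solvable set} $\svbset$ of deterministic weights $(R,Q,G)$ for which \eqref{ode} has a solution.
He showed that $\svbset$ is a convex cone and is upward closed, so each of its elements is a \emph{benchmark} that certifies all larger weights.
He also found explicit benchmarks.
Write $F=B+C^\top$, and $\minev$ for the least eigenvalue.
If $0<\alpha<1$ and $\vf_\alpha>0$ solves
\begin{equation}\label{du}
\dot\vf_\alpha+\minev\Bigl(A^\top+A+C^\top C-\frac{FF^\top}{1-\alpha}\Bigr)\vf_\alpha+\alpha\minev(Q)=0,
\qquad \vf_\alpha(T)=\alpha\minev(G),
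\end{equation}
then $R\ge-\vf_\alpha I$ implies $(R,Q,G)\in\svbset$ \cite[Theorem~1.1]{Du13}.
In \cite{Du15} he treated \eqref{sre} through adapted subsolutions.
The criteria obtained there include one that requires solving a quadratic backward stochastic equation, and a version of \eqref{du} in which the eigenvalues are replaced, at each time, by their essential infima over $\omega$.
Uniform convexity of $J$ is now known to be equivalent to the solvability of \eqref{ode} \cite{SLY} and to imply that of \eqref{sre} \cite{SXY}.

We ask whether the benchmark may depend on the sample path.
For deterministic $(A,B,C)$, call random weights $(R,Q,G)$ a \emph{selection} of $\svbset$ if, for almost every $\omega$, equation \eqref{ode} with the weights frozen at $\omega$ is solvable, with $\delta$ independent of $\omega$.
If every selection made \eqref{sre} solvable, then each improvement in the description of $\svbset$ would carry over to random weights.
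This is a decoupling question in the sense of \cite{dG}, and we have not found it treated for Riccati equations.

The answer is positive exactly when $d=1$.
To measure the failure for $d\ge2$, let $Q\ge0$ and $G>0$ be deterministic too.
By Du's criterion, \eqref{ode} with $R=0$ has a solution $P_0>0$.
Its optimal feedback and the operator norm of that feedback in the metric $P_0$ are
\[
\Theta=-P_0^{-1}(B^\top P_0+P_0C),\qquad \theta=\bigl\|P_0^{1/2}\Theta P_0^{-1/2}\bigr\| .
\]
Let $K(d,\beta)$ be the infimum of all $K\ge1$ with the following property: for all such data in dimension $d$ with $\int_0^T\theta^2\md t\le\beta$, and every selection $(R,Q,G)$ with $R\le0$, equation \eqref{sre} is solvable with weights $(R/K,Q,G)$.
A linear change of time shows that $K(d,\beta)$ does not depend on $T$.
Put
\[
\Psi(z)=z-1-\ln z,
\]
and let $\kappa:[0,\infty)\to[1,\infty)$ be the inverse of $\Psi$ on $[1,\infty)$.

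\begin{theorem}\label{thm:main}
Let $\beta>0$. Then $K(1,\beta)=1$, and for $d\ge2$,
\begin{equation}\label{main1}
\frac{\kappa(\beta)}{\kappa(\beta/d)}\le K(d,\beta)\le\kappa(\beta).
\end{equation}
If $d\ge2$ and $\beta\ge d-1$, then also
\begin{equation}\label{main2}
\tfrac3{10}\sqrt{(d-1)\beta}\le K(d,\beta)\le 2+4\sqrt{d\beta}.
\end{equation}
In particular, $K(d,\beta)\to\kappa(\beta)$ as $d\to\infty$.
For $d\ge2$, the number $K(d,\beta)$ lies between two positive absolute constant multiples of $1+\min\{\beta,\sqrt{d\beta}\}$.
\end{theorem}

The bound $\kappa(\beta)$ uses only the necessary condition $R\ge-P_0$.
Thus complete knowledge of $\svbset$ gives no better dimension-free guarantee than this one inequality.
On the class of systems that yields the lower bounds, \eqref{du} already guarantees the factor $\me\kappa(\beta)$; see Remark~\ref{rmk:e}.
In a fixed dimension $d\ge2$, knowledge of $\svbset$ lowers the order of the loss from $\beta$ to $\sqrt\beta$, and no further.

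Section~2 shows that scalar criteria, including \eqref{du}, may be applied path by path, and that the loss is unbounded for $d\ge2$ when $G$ is random too.
It also reduces Theorem~\ref{thm:main} to a construction, which is carried out in Section~3.
Section~4 gives examples, among them a two-dimensional counterexample with constant system data.

\section{Main results}

We rely on the following known facts.

\begin{lemma}\label{lem:known}
{\rm(a)} If $J(u)\ge c\,\E\int_0^T|u|^2\md t$ for some $c>0$ and all $u$, then \eqref{sre} is solvable {\rm\cite[Section~6]{SXY}}.
For deterministic data, so is \eqref{ode} {\rm\cite[Section~4]{SLY}}.

{\rm(b)} If \eqref{sre} is solvable, then $J\ge0$ {\rm\cite[Lemma~4.6]{Du15}}.
This applies in particular to deterministic data for which \eqref{ode} is solvable.

{\rm(c)} Increasing the weights preserves the solvability of \eqref{ode} and increases its solution {\rm\cite[Theorem~2.2]{Du13}}.
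\end{lemma}

Moreover, for each bounded matrix process $\Xi$ there is a constant $c$ with
\begin{equation}\label{feedback}
\E\int_0^T|u|^2\md t\le c\,\E\int_0^T|u-\Xi x|^2\md t .
\end{equation}
This is the standard estimate for the linear equation of $x$, with $u-\Xi x$ regarded as its input.

Our first result allows a scalar subsolution to be chosen separately for each $\omega$.
The choice may anticipate the future, and it need not be measurable.

\begin{theorem}\label{thm:scalar}
Allow all the data to be random, and let $\delta>0$.
Suppose that for almost every $\omega$ there is an absolutely continuous function $p_\omega:[0,T]\to\R$ such that, with the data frozen at $\omega$,
\begin{gather*}
p_\omega(T)\le\minev(G),\qquad R+p_\omega I\ge\delta I,\\
\dot p_\omega I+p_\omega(A^\top+A+C^\top C)+Q\ge p_\omega^2F(R+p_\omega I)^{-1}F^\top\quad\text{for a.e. }t.
\end{gather*}
Then \eqref{sre} is solvable.
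\end{theorem}

\begin{proof}
We construct an adapted subsolution forward in time by Skorokhod's reflection \cite{Sko}.
Put $\ell(t)=\delta-\minev(R(t))$. For $p\ge\ell(t)$ let
\[
f(t,p)=-\minev\bigl(p(A^\top+A+C^\top C)+Q-p^2F(R+pI)^{-1}F^\top\bigr),
\]
and let $f(t,p)=f(t,\ell(t))$ for $p<\ell(t)$.
Since $p^2(R+pI)^{-1}=pI-R+R^2(R+pI)^{-1}$, the function $f$ is Lipschitz in $p$, with a constant $c$ independent of $(t,\omega)$.
Also $f(t,0)$ is bounded.
Picard iteration therefore gives a bounded, continuous, adapted solution of
\[
p(t)=\int_0^tf(r,p(r))\,\md r+k(t),\qquad
k(t)=\max_{0\le s\le t}\Bigl[\ell(s)-\int_0^sf(r,p(r))\,\md r\Bigr].
\]
Here $p\ge\ell$ and $p(0)=\ell(0)$.
The process $k$ is nondecreasing, and it is constant on intervals where $p>\ell$.

We claim that $p\le p_\omega$.
The hypothesis says that $p_\omega\ge\ell$ and $\dot p_\omega\ge f(t,p_\omega)$.
If the claim fails, there are $t_0<t_1$ with $p(t_0)=p_\omega(t_0)$ and $p>p_\omega\ge\ell$ on $(t_0,t_1]$.
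On that interval $k$ is constant, so $\dot p-\dot p_\omega\le c(p-p_\omega)$.
This contradicts Gronwall's inequality.
Hence $p(T)I\le G$ almost surely.

Apply It\^o's formula to $p|x|^2$, drop the term $\int|x|^2\md k\ge0$, and complete the square.
With the bounded process $\Xi=-p(R+pI)^{-1}F^\top$, the definition of $f$ gives
\[
J(u)\ge\E\int_0^T\ip{(R+pI)(u-\Xi x)}{u-\Xi x}\,\md t\ge\delta\,\E\int_0^T|u-\Xi x|^2\md t .
\]
Now use \eqref{feedback} and Lemma~\ref{lem:known}(a).
\end{proof}

\begin{remark}\label{rmk:du}
Taking $p_\omega=\vf_\alpha/\alpha$ shows that Du's criterion holds path by path.
It suffices that for almost every $\omega$ there is an $\alpha=\alpha(\omega)\in(0,1)$ for which the solution of the frozen equation \eqref{du} satisfies $R\ge-\vf_\alpha I$ and $(1-\alpha)\vf_\alpha/\alpha\ge\delta$.
\end{remark}

The proof above takes a running maximum, which has no counterpart for symmetric matrices.
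The next theorem shows that the obstacle is real.
Its proof uses the bisection familiar from online learning of thresholds \cite{Lit}.
Related problems arise in the approximation of a growing convex body by nested ellipsoids \cite{MMO} and for matrix-weighted maximal functions \cite{NPST}.
We denote the standard basis of $\R^d$ by $e_0,\dots,e_{d-1}$.

\begin{theorem}\label{thm:every}
Let $A,B,C$ be deterministic.
If $d=1$, then \eqref{sre} is solvable for every selection.
If $d\ge2$, then for each $K\ge1$ there is a selection $(R,0,G)$, with $R\le0$, $G\ge I$ and finitely many paths, such that \eqref{sre} with weights $(R/K,0,G)$ is not solvable.
\end{theorem}

\begin{proof}
For $d=1$, apply Theorem~\ref{thm:scalar} to the frozen solutions.

Let $d\ge2$, fix an integer $n>11K$, and let $\eta>0$ be small.
Choose disjoint closed intervals $I_0,\dots,I_n$ of positive length in $(T-\eta,T)$, in increasing order.
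Let $\varepsilon_i$ be the sign of the increment of $w$ over $I_i$.
Martingale representation gives $\varepsilon_i=\int_{I_i}z_i\,\md w$ with $\E\int_{I_i}z_i^2\md t=1$.
Put
\[
s_i=\sum_{k=1}^i2^{-k}\varepsilon_k,\qquad a_i=2^i(e_1-s_{i-1}e_0),\qquad b=e_1-s_ne_0 .
\]
For $1\le i\le n$ take continuous functions $0\le\psi_i\le1$ with disjoint supports, such that $\psi_i=1$ on $I_i$ and $\psi_i=0$ up to the end of $I_{i-1}$.
Define
\[
R=-\sum_{i=1}^n\psi_i\,a_ia_i^\top,\qquad G=I+2\cdot4^n\,bb^\top+8e_0e_0^\top .
\]
Then $R$ is adapted.
We have $a_i=2^ib+2^i(s_n-s_{i-1})e_0$ and $2^i|s_n-s_{i-1}|\le2$, so $R+G\ge I$.

The bounds on $R$ and $G$ do not depend on $\eta$.
For small $\eta$, each frozen solution therefore exists on $[T-\eta,T]$ with $\|P-G\|\le\frac12$.
Since $P(T-\eta)>0$ and $R=0$ at earlier times, Du's criterion extends it to $[0,T]$.
There are finitely many paths, so the margin is uniform and $(R,0,G)$ is a selection.

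Take $u=z_0e_0$ on $I_0$, $u=\varepsilon_02^{-i}z_ie_1$ on $I_i$ for $i\ge1$, and $u=0$ elsewhere.
Then
\[
\E\int_0^T\ip{Ru}{u}\,\md t=-n,\qquad \xi:=\int_0^Tu\,\md w=\varepsilon_0(e_0+s_ne_1).
\]
As $\ip b\xi=0$, we have $\ip{G\xi}{\xi}\le10$.
Both $x$ and $u$ vanish before $T-\eta$, and $\E\int|u|^2\md t\le2$.
Hence $\E|x(T)-\xi|^2=O(\eta)$.
For small $\eta$, the cost with weights $(R/K,0,G)$ is at most $11-n/K<0$.
Lemma~\ref{lem:known}(b) finishes the proof.
\end{proof}

We return to deterministic $Q\ge0$ and $G>0$.
Let $J_0$ be the cost with $R=0$, and for $R\le0$ put
\[
L(R)=\sup_{u\ne0}\ \frac{1}{J_0(u)}\,\E\int_0^T\ip{-Ru}{u}\,\md t .
\]
By It\^o's formula, $J_0(u)=\E\int_0^T|P_0^{1/2}(u-\Theta x)|^2\md t$.
So \eqref{feedback} and Lemma~\ref{lem:known} show that \eqref{sre} with weights $(R/K,Q,G)$ is solvable for $K>L(R)$.
For $K<L(R)$ it is unsolvable, and the cost is unbounded below.
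Thus $K(d,\beta)=\max\{1,\sup L(R)\}$, where the supremum runs over the data and selections in its definition.

Call the data \emph{normalized} if
\[
Q=0,\qquad G=I,\qquad A^\top+A+C^\top C=FF^\top .
\]
Then $P_0\equiv I$ and $\theta=\|F\|$.
The following proposition is proved in Section~3.

\begin{proposition}\label{prp:lower}
Let $d\ge2$, $\beta>0$ and $0<\rho\le1$.
The supremum of $L(R)$, over normalized data with $\int_0^T\theta^2\md t=\beta$ and selections with $R\le0$ and finitely many paths, is at least each of
\[
\frac{\kappa(\beta)}{\kappa(\beta/d)}
\qquad\text{and}\qquad
\frac{\rho\beta}{\kappa\bigl(\rho^2\beta/(d-1)\bigr)} .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $d=1$ is contained in Theorem~\ref{thm:every}.
The lower bounds follow from Proposition~\ref{prp:lower}; for \eqref{main2} take $\rho^2=(d-1)/\beta$ and use $\kappa(1)<10/3$.

For the upper bounds, fix a selection with $R\le0$ and a control with $J_0(u)=1$. Put
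\begin{gather*}
v=P_0^{1/2}(u-\Theta x),\qquad h=P_0^{1/2}\Theta x,\qquad M=-P_0^{-1/2}RP_0^{-1/2},\\
Y(t)=\ip{P_0(t)x(t)}{x(t)}+\int_0^t\ip{Qx}{x}\,\md s .
\end{gather*}
We must bound $\mathcal I=\E\int_0^T\ip{M(v+h)}{v+h}\,\md t$.
The process $Y(t)-\int_0^t|v|^2\md s$ is a martingale starting at zero.
Hence $Y$ is a nonnegative submartingale with $\E Y(T)=1$.
Also $|h|^2\le\theta^2Y$.
By Lemma~\ref{lem:known}(c), each frozen solution satisfies $-R\le P\le P_0$, so $0\le M\le I$.

\emph{The bound $\kappa(\beta)$.}
Let $\zeta$ solve $\dot\zeta=\theta^2\zeta/(\zeta-1)$ with $\zeta(0)>1$, so that $\frac{\md}{\md t}\Psi(\zeta)=\theta^2$.
For almost every $t$,
\[
\E|v+h|^2\le\zeta\,\E|v|^2+\frac{\zeta}{\zeta-1}\,\E|h|^2\le\frac{\md}{\md t}\bigl(\zeta\,\E Y\bigr).
\]
Thus $\mathcal I\le\zeta(T)$. Letting $\zeta(0)\downarrow1$ gives $\mathcal I\le\kappa(\beta)$.

\emph{The bound $2+4\sqrt{d\beta}$.}
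Let $H(t)=\E[h(t)h(t)^\top]$ and $a(t)=\tr(M(t)H(t))$.
The process $a$ is adapted and nonnegative.
Freeze a path $M_0(t)=M(t,\omega_0)$ and apply Lemma~\ref{lem:known}(b) to the frozen weights, with the same control $u$.
This gives $\E\int|M_0^{1/2}(v+h)|^2\md t\le1$.
Since also $\E\int|M_0^{1/2}v|^2\md t\le1$, the triangle inequality yields
\[
\int_0^Ta(t,\omega_0)\,\md t=\E\int_0^T|M_0^{1/2}h|^2\md t\le4
\]
for almost every $\omega_0$.
As $a$ is adapted and $Y$ is a submartingale,
\begin{equation}\label{stop}
\E\int_0^TaY\,\md t\le\E\Bigl[Y(T)\int_0^Ta\,\md t\Bigr]\le4 .
\end{equation}

Let $b=\ip{H^+h}{h}$, where $H^+$ is the pseudoinverse.
For each $t$, the vector $h(t)$ lies almost surely in the range of $H(t)$.
Therefore $hh^\top\le bH$ and $\E b=\operatorname{rank}H\le d$.
We now have the two bounds $\ip{Mh}{h}\le ab$ and $\ip{Mh}{h}\le\theta^2Y$.
Taking their geometric mean and using \eqref{stop}, we get
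\[
\E\int_0^T\ip{Mh}{h}\,\md t
\le\Bigl(\E\int_0^TaY\,\md t\Bigr)^{1/2}\Bigl(\int_0^T\theta^2\,\E b\,\md t\Bigr)^{1/2}
\le2\sqrt{d\beta}.
\]
Hence $\mathcal I\le2+4\sqrt{d\beta}$.

Finally, $1+\beta\le\kappa(\beta)\le2(1+\beta)$.
The order of $K(d,\beta)$ follows from \eqref{main1} when $\beta\le d$, and from \eqref{main2} when $\beta\ge d$.
\end{proof}

\begin{remark}\label{rmk:e}
For normalized data with $\int_0^T\theta^2\md t\le\beta$, the choice $\alpha=1/(1+\beta)$ in \eqref{du} gives
\[
\vf_\alpha(t)=\alpha\exp\Bigl(-\frac{\alpha}{1-\alpha}\int_t^T\theta^2\md s\Bigr)\ge\frac1{\me(1+\beta)}\ge\frac1{\me\kappa(\beta)} .
\]
Every selection has $R\ge-I$.
By Remark~\ref{rmk:du}, this single benchmark certifies $R/K$ for all selections when $K=\me\kappa(\beta)$.
By Proposition~\ref{prp:lower}, no criterion can do so for all such data in all dimensions with $K<\kappa(\beta)$.
\end{remark}

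\section{Resetting and measuring the state}

To prove Proposition~\ref{prp:lower}, we build a system whose noise repeatedly sends the state close to a random coordinate axis and reveals which axis it is.
An adapted weight can act on that axis only.
Once the weight is frozen, the state is driven by fresh noise and seldom lies on the same axis.
The devices that reset and measure the state are borrowed from the theory of continuous quantum measurement; see \cite{BG}.
We prove what we need about them.

All time intervals below have length one; the horizon can be rescaled afterwards.
On a \emph{mixing interval} the coefficients are constant and
\[
A^\top+A+C^\top C=0,\qquad B=-C^\top,\qquad R=0.
\]
With $u=0$, such an interval multiplies the state by a random matrix $U$, which is independent of the past and satisfies $\E[U^\top U]=I$.
The next lemma passes to the inverse matrix, as is done in \cite{QZ}.

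\begin{lemma}\label{lem:inverse}
On a mixing interval, \eqref{ode} is solvable for every value $P_+>0$ at the right end.
Its value $P_-$ at the left end satisfies $P_-^{-1}=\E[U^\top P_+^{-1}U]$.
\end{lemma}

\begin{proof}
Expanding the right side of \eqref{ode} gives $\dot P=AP+PA^\top+PC^\top P^{-1}CP$.
For $\Pi=P^{-1}$ this is the linear equation $\dot\Pi+A^\top\Pi+\Pi A+C^\top\Pi C=0$.
It\^o's formula gives the stated representation from any starting time in the interval.
It also shows that $\Pi\ge\minev(P_+^{-1})I$ throughout.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $d\ge2$ and let $(q_0,\dots,q_{d-1})$ be a probability vector.
For each $\lambda>0$ there are three consecutive mixing intervals, with total multiplier $U$, and an outcome $\iota\in\{0,\dots,d-1\}$ determined by the increments of $w$ on them, such that as $\lambda\to\infty$,
\begin{align}
\E\bigl[\one_{\{\iota=j\}}UXU^\top\bigr]&\to q_j(\tr X)\,e_je_j^\top,\label{forward}\\
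\E\bigl[U^\top XU\bigr]&\to\Bigl(\sum_jq_jX_{jj}\Bigr)I\label{backward}
\end{align}
for every symmetric matrix $X$ and every $j$.
\end{lemma}

\begin{proof}
On the first interval take $C=\lambda\sum_{j=1}^{d-1}e_{j-1}e_j^\top$ and $A=-\frac12C^\top C$.
Second moments evolve by
\[
\dot X_{jk}=\lambda^2\Bigl(X_{j+1,k+1}-\tfrac12\bigl(\one_{\{j>0\}}+\one_{\{k>0\}}\bigr)X_{jk}\Bigr),
\]
where entries with an index $d$ are zero.
This triangular system preserves the trace, and every entry except $X_{00}$ decays exponentially in $\lambda^2t$.
So in the limit the first interval sends $X$ to $(\tr X)e_0e_0^\top$.

On the second interval take $C=0$ and a skew-symmetric $A$ with $\me^Ae_0=\sum_j\sqrt{q_j}\,e_j$.

On the third take $C=\lambda\diag(0,1,\dots,d-1)$ and $A=-\frac12C^2$.
If $W$ is the increment of $w$ there, the multiplier is diagonal, with entries $m_k=\exp(k\lambda W-k^2\lambda^2)$.
Let $\iota$ be the element of $\{0,\dots,d-1\}$ nearest to $W/(2\lambda)$.
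Under the probability with density $m_k^2$, the variable $W$ is normal with mean $2k\lambda$ and variance one.
Hence $\E[\one_{\{\iota=j\}}m_k^2]$ tends to $1$ if $k=j$, and to $0$ otherwise.
By the Cauchy--Schwarz inequality, $\E[\one_{\{\iota=j\}}m_km_l]\to0$ unless $k=l=j$.

Composing the three independent steps gives \eqref{forward}.
Summing over $j$ and taking the adjoint for the trace inner product gives \eqref{backward}.
\end{proof}

We now assemble the system.
Fix $n\ge1$ and $\mu\in(0,1)$, and put $\Delta=\beta/n$.
An \emph{idle interval} has $A=B=C=0$.
A \emph{working interval} has $A=B=0$ and $C=\sqrt\Delta\,I$.
The time axis consists of one idle interval followed by $n$ cycles.
Each cycle consists, in this order, of the three intervals of Lemma~\ref{lem:measure}, an idle interval, a working interval and another idle interval.
With $Q=0$ and $G=I$ the data are normalized.
We have $\theta^2=\Delta$ on the working intervals and $\theta=0$ elsewhere, so $\int\theta^2\md t=\beta$.

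Let $\iota_i$ be the outcome in cycle $i$.
A \emph{rule} is a sequence of functions $\chi_i=\chi_i(\iota_1,\dots,\iota_i)\in\{0,1\}$.
On the $i$th working interval set
\[
R=-\mu\chi_i\,e_{\iota_i}e_{\iota_i}^\top .
\]
On the two adjacent idle intervals interpolate linearly between this value and zero, and put $R=0$ elsewhere.
Then $R\le0$ is continuous and adapted, and has finitely many paths.

\begin{lemma}\label{lem:frozen}
Let $s>0$ and $\mu<1/\kappa(s)$.
The following holds for all $n$ larger than a bound depending only on $s,\mu,\beta$.
If
\begin{equation}\label{budget}
\Delta\sum_{i=1}^n\chi_i\,q_{\iota_i}\le s\quad\text{for every sequence of outcomes},
\end{equation}
then $(R,0,I)$ is a selection for all sufficiently large $\lambda$.
\end{lemma}

\begin{proof}
Fix the outcomes and solve \eqref{ode} backward.
On idle intervals $P$ is constant.
Within a cycle, the constraint on them follows from that on the working interval; on the initial interval it is just $P>0$.
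First replace the map $X\mapsto\E[U^\top XU]$ in Lemma~\ref{lem:inverse} by its limit \eqref{backward}.

Suppose that $P=\mu z_iI$ at the end of cycle $i$, where $z_i>1$ and $\Psi(z_i)>\Delta$.
At the terminal time $z_n=1/\mu$.
If $\chi_i=0$, then $P$ is constant on the working interval.
If $\chi_i=1$, only its diagonal entry with index $\iota_i$ changes.
Writing this entry as $\mu z$, we have $\dot z=\Delta z/(z-1)$.
Its value at the left end is therefore $\mu\hat z_i$, where $\hat z_i=\kappa(\Psi(z_i)-\Delta)>1$.
In both cases $P=\mu z_{i-1}I$ at the start of the cycle, with
\[
\frac1{z_{i-1}}=\frac{1-\chi_iq_{\iota_i}}{z_i}+\frac{\chi_iq_{\iota_i}}{\hat z_i}.
\]
In particular $1<z_{i-1}\le z_i$.

Define $z_*>1$ by $2\Psi(z_*)=\Psi(1/\mu)-s$.
For $z_i\in[z_*,1/\mu]$ and $\Delta\le\Psi(z_*)/2$, Taylor's formula gives
\[
\bigl|\Psi(z_{i-1})-\Psi(z_i)+\chi_iq_{\iota_i}\Delta\bigr|\le c\Delta^2,
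\]
with $c$ depending only on $s$ and $\mu$.
Take $n$ so large that $\Delta\le\Psi(z_*)/2$ and $cn\Delta^2\le\Psi(z_*)$.
By \eqref{budget} and backward induction, every $z_i$ lies in $[z_*,1/\mu]$.
So the limiting recursion is defined through all $n$ cycles.

Now keep $n$ fixed.
On a working interval, the terminal values for which \eqref{ode} is solvable form an open set, and the solution depends continuously on them.
Lemma~\ref{lem:inverse}, \eqref{backward} and backward induction show that the actual solution exists for large $\lambda$, and that its value at the end of cycle $i$ tends to $\mu z_iI$.
There are finitely many sequences of outcomes, so the threshold for $\lambda$ and the margin can be chosen uniformly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:lower}]
Let $g$ be a bounded continuous function on $[0,\beta]$, and put $\Gamma(b)=\exp\int_0^bg^2$ and $b(t)=\int_0^t\theta^2\md s$.
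Use $u=e_0$ on the initial idle interval, which produces a state with second moment $e_0e_0^\top$.
On the working intervals use $u=\sqrt\Delta\,(g(b(t))-1)x$, and elsewhere use $u=0$.

On a working interval $\md x=\sqrt\Delta\,g\,x\,\md w$, so the state is multiplied by a scalar independent of the past.
Hence $J_0(u)=\E|x(T)|^2=\Gamma(\beta)$.
For $t$ in the $i$th working interval, independence and \eqref{forward} give
\[
\E\bigl[\one_{\{\iota_1=j_1,\dots,\iota_i=j_i\}}\,x(t)x(t)^\top\bigr]
\to\Gamma(b(t))\,q_{j_1}\cdots q_{j_i}\,e_{j_i}e_{j_i}^\top
\qquad(\lambda\to\infty).
\]
Let $\bar\chi_i$ be the mean of $\chi_i$ when the outcomes are independent with law $(q_j)$.
We obtain
\begin{equation}\label{gain}
\liminf_{\lambda\to\infty}L(R)\ge\frac{\mu}{\Gamma(\beta)}\sum_{i=1}^n\bar\chi_i\int_{(i-1)\Delta}^{i\Delta}(1-g)^2\,\Gamma\,\md b .
\end{equation}

\emph{Uniform outcomes.}
Take $q_j=1/d$ and $\chi_i=1$.
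Then \eqref{budget} holds with $s=\beta/d$, so any $\mu<1/\kappa(\beta/d)$ is allowed.
Let $\zeta'=\zeta/(\zeta-1)$ on $[0,\beta]$, with $\zeta(0)>1$, and choose $g=-1/(\zeta-1)$.
Direct differentiation gives
\[
(\zeta\Gamma)'=(1-g)^2\,\Gamma,\qquad \Gamma(b)=\frac{1-1/\zeta(b)}{1-1/\zeta(0)} .
\]
The right side of \eqref{gain} is thus $\mu\bigl(\zeta(\beta)-\zeta(0)/\Gamma(\beta)\bigr)$.
It tends to $\mu\kappa(\beta)$ as $\zeta(0)\downarrow1$.
Letting $\mu\uparrow1/\kappa(\beta/d)$ proves the first bound.

\emph{Rare outcomes.}
Take $q_0=1-\rho$ and $q_j=\rho/(d-1)$ for $j\ge1$.
Let $\chi_i=1$ exactly when $\iota_i\ne0$ and fewer than $\lfloor\rho n\rfloor$ earlier outcomes were nonzero.
Then \eqref{budget} holds with $s=\rho^2\beta/(d-1)$.
By the law of large numbers, $n^{-1}\sum_i\bar\chi_i\to\rho$.
With $g=0$, the right side of \eqref{gain} therefore tends to $\mu\rho\beta$ as $n\to\infty$.
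Letting $\mu\uparrow1/\kappa(s)$ proves the second bound.
\end{proof}

\section{Examples}

The first example shows what Theorem~\ref{thm:scalar} gains over deterministic benchmarks.
The second gives a deterministic counterpart of Remark~\ref{rmk:e}.
The third shows that a selection can fail for a system with constant coefficients and deterministic $G$.

\begin{example}\label{ex:pulse}
Let $d=1$ and $0<\mu<1$, and minimize
\[
J=\E|x(T)|^2-\mu\,\E\int_0^T\psi(t)|u(t)|^2\md t
\qquad\text{subject to}\qquad \md x=(x+u)\,\md w_t,
\]
where $0\le\psi\le1$ is continuous.
These data are normalized, with $\int_0^T\theta^2\md t=T$.
For deterministic $\psi$, and as long as $P>\mu$, equation \eqref{ode} gives
\[
\frac{\md}{\md t}\Psi(P/\mu)=\psi\,\frac{P-\mu}{P-\mu\psi}\le\psi .
\]
It is therefore solvable whenever $\int_0^T\psi\,\md t\le s<\Psi(1/\mu)$, with a margin depending only on $s$ and $\mu$.
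For $\psi\equiv1$ it is solvable exactly when $\mu<1/\kappa(T)$.

Now let $\psi(t)=\psi_0(t-\tau)$, where $\tau$ is a stopping time and $\psi_0\ge0$ is a continuous function supported in $[0,1]$ with maximum $1$.
By Theorem~\ref{thm:scalar}, equation \eqref{sre} is solvable for $\mu\le3/10$, whatever $T$ and $\tau$ are.
Suppose that $T>1$ and that the support of the law of $\tau$ contains $[0,T]$.
A deterministic benchmark below $R=-\mu\psi$ is then at most $-\mu$ on $[1,T]$.
By Lemma~\ref{lem:known}(c), it can exist only if $\mu<1/\kappa(T-1)\le1/T$.
\end{example}

\begin{example}
Keep the same system, with deterministic weights only.
Let $\mathcal B\subset C[0,T]$ be a compact family of benchmarks for $R$.
Suppose that for each solvable $R\le0$, the function $R/K$ dominates a member of $\mathcal B$.
We claim that $K\ge\kappa(T)$.

Fix $\mu\in(0,1)$.
Choose continuous functions $0\le\psi_n\le1$ that equal $1$ at the points $jT/n$ and have integral less than $\Psi(1/\mu)$.
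The weights $-\mu\psi_n$ are solvable by Example~\ref{ex:pulse}.
A subsequence of the corresponding benchmarks converges uniformly to a member of $\mathcal B$ that is everywhere at most $-\mu/K$.
So the constant weight $-\mu/K$ is solvable, which gives $K>\mu\kappa(T)$.
Let $\mu\uparrow1$.

One benchmark from \eqref{du} achieves $K=\me(1+T)\le\me\kappa(T)$.
For this system, no compact family improves on it by more than a factor $\me$.
\end{example}

\begin{example}
We rotate the scalar problem of \cite[Example~3.2]{CLZ} and \cite[Example~4.3]{Du13}.
Let $d=2$, $T=1$, $S=e_1e_0^\top-e_0e_1^\top$ and $O_t=\exp(\lambda w_tS)$.
Minimize
\[
J=\E|x(1)|^2-r\,\E\int_0^1\ip{O_te_0}{u(t)}^2\md t
\]
subject to
\[
\md x=\bigl(-\tfrac12\lambda^2x+u+\lambda Su\bigr)\md t+(\lambda Sx+u)\,\md w_t .
\]
We show that for $r=1/5$ and large $\lambda$ the weights form a selection, while $\inf J=-\infty$.

Write $x=O\xi$ and $u=O\nu$.
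Then $\md\xi=\nu\,\md t+\nu\,\md w$ and $J=\E|\xi(1)|^2-r\,\E\int_0^1\ip{e_0}{\nu}^2\md t$.
The Riccati equation of the first coordinate is $\dot p=p^2/(p-r)$ with $p(1)=1$.
For $0<r<1$ it is solvable exactly when $\Psi(r)>1$, that is, when $r<r_*\approx0.1586$.
If $J$ were nonnegative at $r=1/5$, it would be uniformly convex for $r_*<r<1/5$, contrary to Lemma~\ref{lem:known}(a).
So $\inf J=-\infty$ at $r=1/5$, for every $\lambda$.

Now freeze a path of $R$, reverse time in \eqref{ode}, and write $P=pI+Z$ with $\tr Z=0$.
Since $SZ=-ZS$, the equation becomes
\[
P'=-2\lambda^2Z-N,\qquad N=(P+2\lambda ZS)(R+P)^{-1}(P+2\lambda ZS)^\top,\qquad P(0)=I .
\]
We compare $p$ with the solution of
\[
\bar p'=-\frac12\Bigl(\bar p+\frac{\bar p^2}{\bar p-r}\Bigr),\qquad\bar p(0)=1 .
\]
This solution reaches $r$ at time $-\ln(r(2-r))=\ln(25/9)>1$.
Hence $\bar p\ge r+3\delta$ on $[0,1]$ for some $\delta>0$.

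Let $\lambda\ge1/\delta$.
As long as $p\ge r+2\delta$ and $\|Z\|\le1/\lambda$, we have $R+P\ge\delta I$ and $p\le1$, so $N$ is bounded independently of $\lambda$ and of the path.
The traceless part of the equation then gives $Z=O(\lambda^{-2})$.
Consequently $N=p^2(R+pI)^{-1}+O(\lambda^{-1})$.
Taking the trace and using Gronwall's inequality, we get $p=\bar p+O(\lambda^{-1})$.
For large $\lambda$, neither $p=r+2\delta$ nor $\|Z\|=1/\lambda$ is reached on $[0,1]$.
Every frozen equation is therefore solvable, with the same margin $\delta$.
\end{example}

\end{document}
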